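# Semidefinite Programs with Straight Interior-Point Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interior-point trajectory of a semidefinite program can be followed in one step if its matrices, or their inverses, move along a line. For both kinds of straightness, we classify the pencils on which all central paths are straight, and those on which all affine scaling trajectories of one objective are straight. For inverses, the second classification assumes that the objective is nonnegative on the recession cone. As a consequence, suppose the optimal solution is unique and the feasible region is not doubly autoparallel. Then, for each fixed step length, Ohara's iteration-free step is infeasible from almost every initial point. Deciding whether some exceptional initial point gives a straight inverse trajectory is NP-hard.

## 1 Introduction

Bayer and Lagarias [2] showed that the trajectories of interior-point methods become lines under the Legendre transformation. Ohara [10] used this fact to propose an algorithm without iterations for semidefinite programming (SDP). On the cone of positive definite matrices the Legendre transformation is matrix inversion. The algorithm therefore inverts a feasible matrix, moves along a line, and inverts again.

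He proved that this works for every objective and every initial point when the feasible region is *doubly autoparallel*, and he related that property to Jordan subalgebras. Doubly autoparallel regions have since been studied in all symmetric cones [11, 13]. The curvature that measures the failure of the property has been used to count iterations [7, 11].

A remark in [10] notes that the algorithm can also succeed on other regions, for particular objectives and initial points. This suggests weakening the two quantifiers one at a time.

**Question:** When are all trajectories of *one* objective straight? When is one trajectory of *each* objective, namely its central path, straight?

We treat straightness of the inverse matrices, as in [10]. We also treat straightness of the matrices themselves, in which case one line search reaches the optimum. In each of the four cases we obtain a necessary and sufficient condition and a normal form. Earlier work on the shape of central paths bounds their total curvature [3] or computes their generic degree [6]. To our knowledge, the straight cases have not been classified.

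Section 2 collects three lemmas.

Section 3 fixes the objective and assumes, in the inverse case, that it is nonnegative on the recession cone. If the inverse trajectories are lines, then these lines are parallel. This resembles the cylinder theorem of Hartman and Nirenberg [5]. It reduces the question to a system of linear equations, and it gives a converse to Ohara's theorem when the optimum is unique.

Section 4 treats central paths. The regions on which all of them are line segments or half-lines are ellipsoids, cones and hyperboloids, together with parabolic extensions of the last two. The inverse paths are all straight exactly for the cones and their extensions, in a specific representation. These are real Siegel domains in the sense of [14].

Finally, Section 5 shows that it is NP-hard to decide whether a single good initial point exists.

Two ingredients have earlier sources. Lemma 2.1 is a form of the known uniqueness of the dual limit of interior-point trajectories [1, 4]. The condition $PCP\in\mathcal V$ of Section 3 occurs in the theory of best quadratic unbiased estimation [9, 12], and the algebra in Proposition 3.2 parallels that of quadratic vector fields on Siegel domains [8].

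**Notation:** $Sym(n)$ and $PD(n)$ are the real symmetric and the positive definite matrices of order $n$. A *Jordan subalgebra* is a subspace of $Sym(n)$ closed under squaring. It contains $ABA$ whenever it contains $A$ and $B$, and its unit is an orthogonal projection. Blocks of order zero are allowed in block matrices.

## 2 Preliminaries for Straight Trajectories

Let $\mathcal V\subset Sym(n)$ be a subspace of dimension $m\ge1$, and let
$$\mathcal L=PD(n)\cap(E_0+\mathcal V)$$
be nonempty. An objective is a nonzero $c\in\mathcal V^*$, extended to an affine function on $E_0+\mathcal V$. The SDP is to minimize $c$ on the closure of $\mathcal L$. A congruence $P\mapsto GPG^T$ preserves all the notions below.

Define $\pi:Sym(n)\to\mathcal V^*$ by $\pi(S)(X)=\operatorname{tr}(SX)$. Let $\mathcal K$ be the recession cone, consisting of the positive semidefinite elements of $\mathcal V$, and let $\mathcal K^*$ be its dual cone. Every objective that is bounded below lies in $\mathcal K^*$.

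The dual coordinate of $P\in\mathcal L$ is
$$y(P)=\pi(P^{-1}),$$
which has the opposite sign to that in [10]. It is an analytic, semialgebraic diffeomorphism of $\mathcal L$ onto $\mathcal Y:=\pi(PD(n))=\operatorname{int}\mathcal K^*$. Its inverse $P(y)$ minimizes the strictly convex function $P\mapsto y(P-E_0)-\log\det P$. We put $\Sigma(y)=P(y)^{-1}$.

The *affine scaling trajectory* through $P$ is $t\mapsto P(y(P)+tc)$. It exists for all $t\ge0$ if $c\in\mathcal K^*$. For nonzero $c\in\mathcal Y$, the *central path* is the trajectory $P(tc)$, $t>0$.

**Definition:** A trajectory is *$\nabla$-straight* if it lies on a line in $Sym(n)$. It is *$\nabla^*$-straight* if its inverse is an affine function of $t$, that is, if it is a $\nabla^*$-geodesic of $PD(n)$.

The derivative $C(P):=\partial_c\Sigma(y(P))$ is the unique symmetric matrix $C$ with $\pi(C)=c$ and $PCP\in\mathcal V$. The algorithm of [10], carried out in $PD(n)$, computes the predictor
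$$P^*(t)=\bigl(P^{-1}+tC(P)\bigr)^{-1}.\tag{2.1}$$
If $P^*(t)\in\mathcal L$, then it is the point of the trajectory with parameter $t$, because its dual coordinate is $y(P)+tc$.

**Definition:** A matrix $C\succeq0$ with $\pi(C)=c$ is a *certificate* for $c$ if

- some $P_*\succeq0$ in $E_0+\mathcal V$ has $\ker P_*=\operatorname{range}C$, and
- $CRC=C$ for some $R\in\mathcal V$.

**Lemma 2.1:** An objective has at most one certificate, and the associated $P_*$ is optimal.

**Proof:** On $E_0+\mathcal V$ we have $\operatorname{tr}(CP)=c(P)-c(P_*)$, so $P_*$ is optimal.

Let $C',P'_*,R'$ be another such triple. Then $\operatorname{tr}(CP'_*)=0$, so $\operatorname{range}C\subset\ker P'_*=\operatorname{range}C'$. By symmetry the ranges are one space $U$, of dimension $k$ say. The compressions of $R$ and $R'$ to $U$ are $C_U^{-1}$ and $C_U'^{-1}$. Since $C-C'$ annihilates $\mathcal V$,
$$0=\operatorname{tr}\bigl((C-C')(R-R')\bigr)=2k-\operatorname{tr}(C_UC_U'^{-1})-\operatorname{tr}(C'_UC_U^{-1}).$$
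The eigenvalues $\lambda$ of $C_UC_U'^{-1}$ are positive, and $\lambda+\lambda^{-1}\geq2$. Hence they all equal $1$, and $C=C'$. Q.E.D.

For $P\succ0$ and symmetric $X\neq0$, simultaneous diagonalization gives
$$(P+sX)^{-1}=S_\infty+\sum_j\frac{S_j}{s+a_j},\tag{2.2}$$
where the $-a_j$ are the distinct roots of $\det(P+sX)$, with multiplicities $k_j$. The matrix $S_j$ is semidefinite with the sign of $a_j$, and
$$\operatorname{range}S_j=\ker(P-a_jX),\qquad S_jXS_j=S_j,\qquad \operatorname{tr}(S_jX)=k_j.$$
Also $S_\infty\succeq0$ and $\ker S_\infty=\operatorname{range}X$.

**Lemma 2.2:** Let $P\in\mathcal L$.

i) Suppose that $c\in\mathcal K^*$ and that the trajectory through $P$ is $\nabla^*$-straight. Then $C(P)$ is the certificate, and $\lim_{t\to\infty}P^*(t)$ is optimal.

ii) Suppose that the trajectory through $P$ is $\nabla$-straight. Let $X$ be its direction, normalized by $c(X)=1$. Then in (2.2),
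$$\pi(S_j)=k_jc\quad\text{for all }j.\tag{2.3}$$
If $c$ is bounded below, there is a smallest positive $a_j$, say $a_1$. In that case $S_1/k_1$ is the certificate, and $P-a_1X$ is optimal.

**Proof:** i) Take $P=I$ and put $C=C(P)$. Since $I+tC\succ0$ for all $t\ge0$, we have $C\succeq0$. Let $F_j$ be its spectral projections for the eigenvalues $\lambda_j>0$, and let $F_0$ be the projection onto its kernel. Then
$$P^*(t)=F_0+\sum_j\frac{F_j}{1+t\lambda_j}\in I+\mathcal V\qquad(t\ge0).$$
Hence $F_0\in I+\mathcal V$ and $F_j\in\mathcal V$. Take $P_*=F_0$ and $R=\sum_jF_j/\lambda_j$.

ii) The velocity $-PC(P)P$ has a negative value of $c$, so the normalization is possible. For small $s$ we have $y(P+sX)\in y(P)+\mathbf Rc$. Thus $\pi(S_j)\in\mathbf Rc$, and evaluation on $X$ gives (2.3).

If no $a_j$ were positive, the half-line $s<0$ would be feasible and $c$ would be unbounded below. So $a_1$ exists, and we take $P_*=P-a_1X$ and $R=k_1X$. Q.E.D.

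The last lemma concerns a least squares residual. Let $\mathcal U\subset Sym(k)$ be a subspace. For $R\in PD(k)$, put $\langle X,X'\rangle_R=\operatorname{tr}(R^{-1}XR^{-1}X')$. The *$R$-residual* of $O\in Sym(k)$ is its component $Z$ orthogonal to $\mathcal U$ for this inner product. Put
$$N(R,O)=\langle Z,Z\rangle_R=\min_{A\in\mathcal U}\langle O+A,O+A\rangle_R.$$

**Lemma 2.3:** The function $N$ is rational, and
$$dN=2\langle Z,dO\rangle_R-2\operatorname{tr}\bigl((R^{-1}Z)^2R^{-1}dR\bigr).\tag{2.4}$$
Let $O(B)$ be a polynomial function on a vector space. If, for some $R$, the function $N(R,O(B))$ is constant on an open set, then every homogeneous part of $O$ of positive degree takes values in $\mathcal U$.

**Proof:** The minimizing $A$ solves a nonsingular linear system, so it is rational. By stationarity it may be held fixed when we differentiate, which gives (2.4). For the last assertion, the residual of $O(B)$ is a polynomial map of constant norm, so it is constant. Q.E.D.

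## 3 One Objective and All Initial Points

### 3.1 $\nabla^*$-straight trajectories

Define the linear space
$$\mathcal J=\{C\in Sym(n)\mid PCP\in\mathcal V\text{ for all }P\in\mathcal L\}.$$
If $E_1,\dots,E_m$ is a basis of $\mathcal V$, then $\mathcal J$ is given by the linear conditions
$$E_iCE_j+E_jCE_i\in\mathcal V,\qquad 0\le i\le j\le m.$$

**Theorem 3.1:** For nonzero $c\in\mathcal K^*$, the following are equivalent.

a) Every trajectory of $c$ is $\nabla^*$-straight.

b) For some $t_0>0$, the set of $P\in\mathcal L$ with $P^*(t_0)\in\mathcal L$ has positive Lebesgue measure.

c) $c=\pi(C)$ for some positive semidefinite $C\in\mathcal J$.

When these conditions hold, all inverse trajectories are parallel to $C$.

**Proof:** Clearly a) implies b). Assume b). The identity
$$\Sigma(y+t_0c)=\Sigma(y)+t_0\,\partial_c\Sigma(y)$$
holds on a set of positive measure. By analyticity it holds on all of $\mathcal Y$.

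Fix $y$, and let $F(t)$ be an entry of $\Sigma(y+tc)$. Then $F(t+t_0)=F(t)+t_0F'(t)$ for all $t\ge0$. By Taylor's theorem, $F''$ has a zero in every interval $(t,t+t_0)$. Since $F''$ is semialgebraic and analytic, it vanishes identically. This proves a).

Under a), each $C(P)$ is a certificate by Lemma 2.2. By Lemma 2.1 it does not depend on $P$, so it belongs to $\mathcal J$. This proves c).

Finally, under c) we have $C(P)=C$ for all $P$. Hence $\partial_c\Sigma=C$, which gives a) and the last assertion. Q.E.D.

Thus the property is decided by solving linear equations and checking that the solution is semidefinite. The next result describes $\mathcal J$.

**Proposition 3.2:** After a congruence, $I\in\mathcal L$ and
$$\mathcal V=\left\{\begin{pmatrix}A&B\\B^T&X\end{pmatrix}\Bigm|A\in J,\ B\in\mathcal W,\ X\in\mathcal V_0\right\},\qquad \mathcal J=\{\operatorname{diag}(C,0)\mid C\in J\}.\tag{3.1}$$
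Here $J\subset Sym(k)$ is a Jordan subalgebra containing $I_k$, and the subspaces $\mathcal W$ and $\mathcal V_0$ satisfy
$$CB\in\mathcal W,\qquad B^TCB\in\mathcal V_0\qquad(C\in J,\ B\in\mathcal W).\tag{3.2}$$
Conversely, if $I\in\mathcal L$ and $\mathcal V$ has such a decomposition, then $\operatorname{diag}(J,0)\subset\mathcal J$.

**Proof:** Take $I\in\mathcal L$ and $C\in\mathcal J$. Expanding $(I+X)C(I+X)$ gives
$$C\in\mathcal V,\qquad CX+XC\in\mathcal V,\qquad XCX'+X'CX\in\mathcal V\qquad(X,X'\in\mathcal V).\tag{3.3}$$
So for $P\in\mathcal L$ and $X\in\mathcal V$, the matrix $Y=XCP+PCX$ lies in $\mathcal V$. For the same reason, so does
$$YCP+PCY=2P(CXC)P+XC(PCP)+(PCP)CX.$$
The sum of the last two terms is in $\mathcal V$ by (3.3). Hence $CXC\in\mathcal J$.

All positive powers of $C$ lie in $\mathcal V$ by (3.3), so $C^j\in\mathcal J$ for $j\ge3$. By polynomial interpolation, these powers span a space containing $C^2$. Therefore $\mathcal J$ is a Jordan subalgebra. Rotate so that its unit is $E=\operatorname{diag}(I_k,0)$.

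The map $X\mapsto EX+XE$ preserves $\mathcal V$ and has the eigenvalues $2,1,0$ on the three blocks. Hence $\mathcal V$ splits into blocks. Moreover $E\mathcal VE\subset\mathcal J\subset E\mathcal VE$, which gives (3.1). Applying (3.3) to off-diagonal elements gives (3.2).

For the converse, the blocks of $P\operatorname{diag}(C,0)P$ are $ACA$, $ACB$ and $B^TCB$, with $A\in J$ and $B\in\mathcal W$. Q.E.D.

We can now state a converse to Theorem 4.2 of [10].

**Corollary 3.3:** Suppose that the SDP has a unique optimal solution and that $\mathcal L$ is not doubly autoparallel. Then, for each $t_0>0$, the predictor $P^*(t_0)$ is undefined or lies outside $\mathcal L$ for almost every $P\in\mathcal L$.

**Proof:** Otherwise c) of Theorem 3.1 holds. Use the form (3.1). The projection $F_0$ onto $\ker C$ is optimal. So is $F_0+\operatorname{diag}(0,X)$ for every small $X\in\mathcal V_0$. Uniqueness gives $\mathcal V_0=0$, and then (3.2) gives $\mathcal W=0$.

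Hence $\mathcal L=\{\operatorname{diag}(A,I)\mid A\in J,\ A\succ0\}$. This set is open in an affine space and is invariant under inversion. It is therefore doubly autoparallel, a contradiction. Q.E.D.

**Example 1:** Let $\mathcal L$ consist of the tridiagonal matrices in $PD(3)$. Their inverses are characterized by $\Sigma_{13}=\Sigma_{12}\Sigma_{23}/\Sigma_{22}$, so $\mathcal L$ is not doubly autoparallel. The objective $P_{11}$ satisfies Theorem 3.1, with $C=e_1e_1^T$.

The objective $2P_{12}$ also has only $\nabla^*$-straight trajectories. Their direction depends on $\Sigma_{23}/\Sigma_{22}$, so they are not parallel. Hence the assumption $c\in\mathcal K^*$ cannot be dropped. We do not classify the $\nabla^*$-straight objectives outside $\mathcal K^*$, for which the SDP is unbounded.

### 3.2 $\nabla$-straight trajectories

Here no assumption on $c$ is needed.

**Theorem 3.4:** Every trajectory of $c\ne0$ is $\nabla$-straight if and only if, after a congruence, $E_0+\mathcal V$ consists of the matrices
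$$\begin{pmatrix}\Lambda(s)&B\\B^T&D\end{pmatrix},\qquad \Lambda(s)=\operatorname{diag}\bigl(\varepsilon_1(s-\sigma_1)I_{k_1},\dots,\varepsilon_r(s-\sigma_r)I_{k_r}\bigr),\tag{3.4}$$
with the following properties:

- $r\ge1$, $\varepsilon_j=\pm1$, $\sigma_j\in\mathbf R$, and $c=s$ up to an additive constant;
- $s\in\mathbf R$, the block rows $B_j\in\mathcal W_j$ of $B$, and $D\in D_0+\mathcal V_0$ vary independently, where $\mathcal W_j$ and $\mathcal V_0$ are subspaces;
- $B_j^TB_j\in\mathcal V_0$ for all $B_j\in\mathcal W_j$.

**Proof:** *Sufficiency.* Write a point of $\mathcal L$ as
$$B_j=\varepsilon_j(s-\sigma_j)\Gamma_j,\qquad D=D_*+\sum_j\varepsilon_j(s-\sigma_j)\Gamma_j^T\Gamma_j.$$
Varying $s$ with $\Gamma_j$ and $D_*$ fixed gives a line in $E_0+\mathcal V$. Along this line, the value of $y$ on a vector $(\delta B,\delta D)\in\ker c$ is
$$\operatorname{tr}\Bigl(D_*^{-1}\bigl(\delta D-\sum_j(\Gamma_j^T\delta B_j+\delta B_j^T\Gamma_j)\bigr)\Bigr).$$
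This is constant. Hence $y$ changes only by multiples of $c$, and the line carries the trajectory.

*Necessity.* We use induction on $n$. By (2.3), one of $\pm c$ is the image under $\pi$ of a positive semidefinite matrix, and so is bounded below. The assertion is unchanged under $c\mapsto-c$, so we assume that $c$ is bounded below. Put $s=c-\min c$.

By Lemmas 2.1 and 2.2, the matrix $S_1$ is independent of $P$. After a congruence, $S_1=\operatorname{diag}(I_k,0)$. Every trajectory then ends at an optimal point $\operatorname{diag}(0,D_*)$ with $D_*\succ0$, and its direction $X$ has upper left block $I_k$. So every $P$ has upper left block $sI_k$. If $k=n$, we are done.

Otherwise, a block triangular congruence brings $E_0+\mathcal V$ to the form
$$\begin{pmatrix}sI_k&B\\B^T&D_0+sO_0+\chi(B)+X_0\end{pmatrix},\qquad s\in\mathbf R,\ B\in\mathcal W,\ X_0\in\mathcal V_0,$$
with $\chi$ linear and $D_0\succ0$. On a trajectory we have $B=s\Gamma$ with $\Gamma$ fixed. The Schur complement of the upper left block is $D_*+sZ$, where
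$$D_*\in D_0+\mathcal V_0,\qquad Z\in O(\Gamma)+\mathcal V_0,\qquad O(\Gamma):=O_0+\chi(\Gamma)-\Gamma^T\Gamma.$$

The value of $y$ on a vector of $\ker c$ is $\operatorname{tr}((D_*+sZ)^{-1}\Delta)$, where $\Delta=\delta X_0+O'(\Gamma)\delta B$. This value is constant in $s$. Differentiating at $s=0$ gives
$$\langle Z,\Delta\rangle_{D_*}=0\qquad\text{for all }\Delta\in\mathcal V_0+O'(\Gamma)\mathcal W.$$
Thus $Z$ is the $D_*$-residual of $O(\Gamma)$ with respect to $\mathcal V_0$. By (2.4), we also have $\partial_\Gamma N(D_*,O(\Gamma))=0$.

In particular, $P$ is a rational function of $(s,D_*,\Gamma)$. Since $m=1+\dim\mathcal V_0+\dim\mathcal W$, the semialgebraic set of pairs $(D_*,\Gamma)$ that occur has nonempty interior. Lemma 2.3 now gives $\chi(\Gamma)\in\mathcal V_0$ and $\Gamma^T\Gamma\in\mathcal V_0$ for all $\Gamma\in\mathcal W$. We may therefore take $\chi=0$. If $O_0\in\mathcal V_0$, we have (3.4) with $r=1$.

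Otherwise, consider the objective $s$ on
$$\mathcal L'=PD(n-k)\cap(D_0+\mathbf RO_0+\mathcal V_0).$$
On each segment $D_*+sZ$, the dual coordinate of $\mathcal L'$ is constant on $\mathcal V_0$. So these segments lie on trajectories of $\mathcal L'$, and they cover its nonempty open part $s>0$. Straightness is the analytic identity $\partial_XX=0$ for the normalized direction field $X$. Hence it holds on all of $\mathcal L'$.

By induction, $\mathcal L'$ has the form (3.4). The elements of $\mathcal V_0$ vanish on its $\Lambda$-block. Since $\Gamma^T\Gamma\in\mathcal V_0$, the corresponding columns of every $\Gamma\in\mathcal W$ vanish. Adjoining the block $sI_k$ to $\Lambda$ gives (3.4) for $\mathcal L$. Q.E.D.

## 4 All Objectives and Central Paths

### 4.1 $\nabla$-straight central paths

**Theorem 4.1:** Every central path of $\mathcal L$ is $\nabla$-straight if and only if one of the following holds.

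**(E)** $\mathcal L$ is bounded, and either $m=1$, or $\det P$ is a polynomial in $|x|^2$ for suitable affine coordinates $x$.

**(U)** After a congruence,
$$E_0+\mathcal V=\left\{\begin{pmatrix}Z+A&B\\B^T&I\end{pmatrix}\Bigm|A\in\mathcal V_1,\ B\in\mathcal W\right\}.\tag{4.1}$$
Here $\mathcal V_1\subset Sym(k)$ is a subspace containing $I_k$, with $k\ge1$. The subspace $\mathcal W$ satisfies $BB^T\in\mathcal V_1$ for all $B\in\mathcal W$. The matrix $Z$ is orthogonal to $\mathcal V_1$ in the trace inner product. In addition, one of the following holds:

- **(U1)** $Z=0$.
- **(U2)** $Z\neq0$, and every traceless $X\in\mathcal V_1$ satisfies $X^2\in\mathbf RI$ and $XZ+ZX=0$.

**Proof:** Suppose first that $\mathcal L$ is bounded. The case $m=1$ is trivial, so let $m\geq2$. Choose coordinates in which the analytic center is $0$ and the Hessian of $\psi=-\log\det P$ there is the identity.

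Every $x\ne0$ in $\mathcal L$ lies on a central path issuing from $0$. If this path is straight, then $\operatorname{grad}\psi(sx)$ is parallel to $\operatorname{grad}\psi(x)$ for $0<s\le1$. Letting $s\to0$ shows that $\operatorname{grad}\psi(x)$ is parallel to $x$. Thus $\det P$ is a rotation invariant polynomial, which is (E). Conversely, under (E) the gradient is radial, and so are the central paths.

From now on $\mathcal L$ is unbounded, so $\mathcal K\ne\{0\}$. Steps 1 to 4 prove necessity.

*Step 1: the lower block is constant.* Let $U$ be the range of an element of $\mathcal K$ of maximal rank. We take $U$ to be spanned by the first $k$ coordinate vectors.

Each $P\in\mathcal L$ lies on the central path of $c=y(P)\ne0$. Apply (2.2) and (2.3) to its direction $X$. If some $a_j$ were negative, then $-c\in\mathcal K^*$. This is impossible, since $c\in\operatorname{int}\mathcal K^*$ and $\mathcal K\ne\{0\}$. Hence $X\succeq0$.

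On a central path, $y(P+sX)\in\mathbf Rc$. Therefore $\pi(S_\infty)\in\mathbf Rc$, and evaluation on $X$ gives $\pi(S_\infty)=0$. So $S_\infty$ annihilates $\mathcal K$, and
$$U\subset\ker S_\infty=\operatorname{range}X\subset U.$$
Consequently $X=\operatorname{diag}(R,0)$ with $R\succ0$. Also $S_\infty=\operatorname{diag}(0,D^{-1})$, where $D$ is the lower right block of $P$.

We have shown that $\operatorname{tr}(D^{-1}X_0)=0$ for every $P\in\mathcal L$ and every lower right block $X_0$ of an element of $\mathcal V$. Differentiating in the direction of that element gives $\operatorname{tr}((D^{-1}X_0)^2)=0$. Hence $X_0=0$.

After a congruence, $E_0+\mathcal V$ therefore consists of the matrices
$$\begin{pmatrix}O_0+\chi(B)+A&B\\B^T&I\end{pmatrix},\qquad A\in\mathcal V_1,\ B\in\mathcal W,$$
with $\chi$ linear and $I_k\in\mathcal V_1$. The Schur complement of the lower block is
$$O(B)+A,\qquad O(B):=O_0+\chi(B)-BB^T.$$
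Each central path is a half-line on which $B$ is constant.

*Step 2: every direction occurs.* Fix $B\in\mathcal W$ and a positive definite $R\in\mathcal V_1$. Let $\pi_1$ be the analogue of $\pi$ for $\mathcal V_1$. The dual coordinate map of the fiber over $B$ is onto $\pi_1(PD(k))$. So some point of this fiber has
$$\pi_1\bigl((O(B)+A)^{-1}\bigr)=\pi_1(R^{-1}).$$
Let $R'$ be the direction of the central path through that point. Going to infinity along the path shows that $\pi_1(R'^{-1})$ is a positive multiple of $\pi_1(R^{-1})$. Dual coordinates are injective on the cone $\mathcal V_1\cap PD(k)$, so $R'$ is a multiple of $R$.

The Schur complement along this path can thus be written as $Z+\tau R$, where
$$Z=Z(R,B)\in O(B)+\mathcal V_1,\qquad \operatorname{tr}(R^{-1}Z)=0.$$
Along the path the dual coordinates are proportional. Hence so are the functionals $\Delta\mapsto\operatorname{tr}((Z+\tau R)^{-1}\Delta)$ on $\mathcal T=\mathcal V_1+O'(B)\mathcal W$. Expand them in powers of $1/\tau$, and evaluate on $\Delta=R$ to find the factors of proportionality. We obtain
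$$\operatorname{tr}\bigl((R^{-1}Z)^jR^{-1}\Delta\bigr)=\frac1k\operatorname{tr}\bigl((R^{-1}Z)^j\bigr)\operatorname{tr}(R^{-1}\Delta)\qquad(\Delta\in\mathcal T,\ j\ge1).\tag{4.2}$$

*Step 3: the case $j=1$.* Here (4.2) says that $Z$ is orthogonal to $\mathcal T$ for $\langle\cdot,\cdot\rangle_R$. So $Z$ is the $R$-residual of $O(B)$ with respect to $\mathcal V_1$. By (2.4), $N(R,O(B))$ does not depend on $B$.

Lemma 2.3 gives $\chi(B)\in\mathcal V_1$ and $BB^T\in\mathcal V_1$. We may then take $\chi=0$ and replace $O_0$ by its component $Z_0$ orthogonal to $\mathcal V_1$. This is (4.1), with $Z_0$ in the place of $Z$. If $Z_0=0$, we have (U1).

*Step 4: the case $j=2$.* Suppose $Z_0\ne0$, and put $N(R)=N(R,Z_0)$. By (2.4) and (4.2),
$$dN=-\frac2k\,N\,d\log\det R.$$
Hence
$$N(R)=\operatorname{tr}(Z_0^2)/Q(R),\qquad Q(R):=(\det R)^{2/k}.\tag{4.3}$$
Since $N$ is rational, $Q$ is a rational function on $\mathcal V_1$. Its $k$-th power is a polynomial. By unique factorization, $Q$ is itself a polynomial, and so it is a quadratic form.

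Let $X\in\mathcal V_1$ be traceless and nonzero. In the identity $\det(I+sX)^2=Q(I+sX)^k$, the linear term vanishes and all roots are real. So $Q(I+sX)=1-\rho^2s^2$ for some $\rho>0$. The eigenvalues of $X$ are therefore $\pm\rho$, and $X^2=\rho^2I$.

It follows that $\mathcal V_1$ is a Jordan subalgebra. For $R=aI+X$ with $a>\rho$,
$$Q(R)=a^2-\rho^2,\qquad R^{-1}=(aI-X)/Q(R).$$
Since $R^{-1}\mathcal V_1R^{-1}=\mathcal V_1$, the $R$-residual of $Z_0$ is $Z_0$ itself. Thus (4.3) reads
$$\operatorname{tr}\bigl((Z_0(aI-X))^2\bigr)=(a^2-\rho^2)\operatorname{tr}(Z_0^2).$$
The terms free of $a$ give $\operatorname{tr}(Z_0XZ_0X)=-\operatorname{tr}(Z_0^2X^2)$. This is the equation $\operatorname{tr}((Z_0X+XZ_0)^2)=0$. Hence $Z_0X+XZ_0=0$, and (U2) holds.

*Step 5: sufficiency.* In (4.1), use $A'=A-BB^T\in\mathcal V_1$ and $B$ as variables. The barrier is $-\log\det(Z+A')$. Up to a constant, the objective is
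$$c_1(A')+\bigl[c_1(BB^T)+c_2(B)\bigr],$$
where $c_1$ and $c_2$ are the restrictions of $c$ to $\mathcal V_1$ and $\mathcal W$. For $c\in\mathcal Y$, the bracket is a strictly convex quadratic function of $B$. On the central path, $B$ is its minimizer, independently of $t$. Meanwhile $A'$ follows the central path of $c_1$ on $\{A'\mid Z+A'\succ0\}$. It remains to show that this path is straight.

In case (U1) it is a ray, by homogeneity. In case (U2) there is nothing to prove if $\mathcal V_1=\mathbf RI$, so assume $\dim\mathcal V_1\geq2$. For traceless $X$ with $X^2=\rho^2I$, put $Q(aI+X)=a^2-\rho^2$. This is a nondegenerate quadratic form on $\mathcal V_1$.

Suppose $Z+A'\succ0$. Choose a nonzero traceless element of $\mathcal V_1$ that commutes with $A'$. Conjugation by it fixes $A'$ and sends $Z$ to $-Z$. Hence $-Z+A'\succ0$ as well, and $A'\succ0$.

Write $A'=\tau R$ with $\tau=Q(A')^{1/2}$. Either $R=I$, or $R$ has reciprocal eigenvalues on two eigenspaces of equal dimension, each of which $Z$ maps into the other. In both cases $\det R=1$ and $R^{1/2}ZR^{1/2}=Z$. Therefore
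$$\det(Z+A')=\det(Z+\tau I).$$
The barrier is thus a function of $Q(A')$. On the central path, $dQ(A')$ is a multiple of $c_1$, so $A'$ stays on a line. Q.E.D.

**Remark:** The feasible sets in Theorem 4.1 are as follows.

- In (E), the set is an ellipsoid.
- In (U1), it is the real Siegel domain $\{A-BB^T\succ0\}$ over the cone $\mathcal V_1\cap PD(k)$. This cone is arbitrary and need not be homogeneous.
- In (U2) with $\dim\mathcal V_1=1$, it is a paraboloid or a half-line.
- In (U2) with $\dim\mathcal V_1\ge2$, it is a component of $\{Q(A-BB^T)>\|Z\|^2\}$, where $\|Z\|$ is the spectral norm. For $\mathcal W=0$ this is the region bounded by one sheet of a hyperboloid.

**Example 2:** The matrix
$$\begin{pmatrix}a&1&v&0\\1&b&0&w\\v&0&1&0\\0&w&0&1\end{pmatrix}$$
is of type (U2). Its feasible region is $\{a>v^2,\ (a-v^2)(b-w^2)>1\}$. The boundary has degree four, yet every central path is a half-line.

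### 4.2 $\nabla^*$-straight central paths

**Theorem 4.2:** Every central path of $\mathcal L$ is $\nabla^*$-straight if and only if $\mathcal L$ has the form (4.1) with $Z=0$.

**Proof:** If $Z=0$, then by Step 5 the central path has $B$ fixed and $A'=R/t$. Its inverse is
$$\begin{pmatrix}0&0\\0&I\end{pmatrix}+t\begin{pmatrix}I\\-B^T\end{pmatrix}R^{-1}\begin{pmatrix}I&-B\end{pmatrix},$$
which is affine in $t$.

Conversely, let $P(tc)^{-1}=S+tC$ for all $t>0$. Then $S\succeq0$, $C\succeq0$ and $\pi(S)=0$. After a congruence, $S+C=I$. With the spectral projections $F_j$ and eigenvalues $\lambda_j$ of $C$,
$$P(tc)=\sum_j\frac{F_j}{1-\lambda_j+t\lambda_j}.$$
If $\lambda_j\ne0$, then $F_j\in\mathcal V$. Hence $0=\operatorname{tr}(SF_j)=(1-\lambda_j)\operatorname{rank}F_j$, so $\lambda_j=1$.

Thus $C$ is a projection, and $P(tc)=S+C/t$. The central path is a half-line, and the determinant has only one distinct root on the line containing it.

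If this holds for all central paths, Theorem 4.1 gives the form (4.1). By Steps 2 and 3 with $R=I$, some central path has Schur complement $Z+\tau I$. So $Z$ has only one distinct eigenvalue. Since $\operatorname{tr}Z=0$, we get $Z=0$. Q.E.D.

## 5 Particular Initial Points

By Corollary 3.3, good initial points are typically exceptional. They are also hard to detect.

**Theorem 5.1:** Deciding whether an SDP with rational data has at least one $\nabla^*$-straight trajectory is at least as hard as deciding whether a system of rational quadratic equations has a real solution. In particular, it is NP-hard. This holds even if an interior point and an optimal solution are supplied.

**Proof:** Write the equations as $p^TQ_jp=0$, where $p=(1,z)\in\mathbf R^n$ and $Q_j\in Sym(n)$. Put
$$\mathcal V=\{X\mid\operatorname{tr}(Q_jX)=0\text{ for all }j\},\qquad E_0=\operatorname{diag}(0,I_{n-1}),\qquad c(X)=X_{11}.$$
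If $c$ vanishes on $\mathcal V$, the system has no solution. Otherwise take $R\in\mathcal V$ with $R_{11}=1$. Then $E_0+\epsilon R\in\mathcal L$ for a small rational $\epsilon>0$ of polynomial size. The point $E_0$ is optimal, and $e_1e_1^T$ is the certificate.

If $p$ is a solution, then $E_0+pp^T/t\in\mathcal L$ for $t>0$. Its inverse is $te_1e_1^T$ plus a constant matrix, so this curve is a $\nabla^*$-straight trajectory.

Conversely, suppose the trajectory through $P$ is $\nabla^*$-straight. Lemmas 2.1 and 2.2 give $C(P)=e_1e_1^T$. Hence $(Pe_1)(Pe_1)^T\in\mathcal V$, and $p=Pe_1/P_{11}$ is a solution. Q.E.D.

**Example 3:** Example 2 of [10] minimizes $x^1$ subject to
$$\begin{pmatrix}x^1&x^2\\x^2&x^2+1\end{pmatrix}\succeq0,$$
and lists the initial points with $x^2=0$ or $x^1=x^2$ as good ones. The certificate is $e_1e_1^T$. As in the last proof, a $\nabla^*$-straight trajectory requires $(Pe_1)(Pe_1)^T\in\mathcal V$, that is, $x^1x^2=(x^2)^2$. So that list is complete.

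The pencil is congruent to $\begin{pmatrix}a&1\\1&b\end{pmatrix}$, which is of type (U2). All its central paths are therefore half-lines.
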